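\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\wh}{\widehat}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Poi}{\mathsf{Poisson}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Exact first-order asymptotics for high-probability estimation\\
of discrete distributions under $\chi^2$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest $\chi^2$-error that can be guaranteed with probability $1-\delta$ when a distribution on $d$ classes is estimated from $n$ observations. Louati determined it up to constant factors for $n\geq d$. We determine it up to a factor $1+o(1)$ as $\min(n,d)\to\infty$, uniformly in $\delta\in(0,1/2]$ and with no condition on $n/d$. Write $L=\log(1/\delta)$. When the error tends to zero, it is asymptotic to $(d+L^2)/n$ if $L\leq\sqrt d$ and to $2\sqrt d\,L/n$ if $L\geq\sqrt d$. In this range the Laplace estimator is asymptotically minimax up to the threshold $L=\sqrt d$, and stronger additive smoothing is asymptotically minimax beyond it. In general the answer is the value of a scalar Poisson problem, in which confidence enters as a penalty on the smallest pseudo-count. The location of the transition does not depend on $n/d$. The results rest on an explicit finite-sample deviation inequality for additive smoothing with optimal leading constants.
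\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be independent draws from an unknown distribution $P=(p_1,\dots,p_d)$ on $[d]=\{1,\dots,d\}$, and let $N_j$ be the number of draws equal to $j$. The error of an estimator $\wh P=(\wh p_1,\dots,\wh p_d)$ is measured by
\[
\chi^2(P,\wh P)=\sum_{j=1}^d\frac{(p_j-\wh p_j)^2}{\wh p_j}
=\sum_{j=1}^d\frac{p_j^2}{\wh p_j}-1 .
\]
One badly underestimated class is enough to make this loss large. The usual protection is additive smoothing,
\[
\wh P^{\lambda}=\Big(\frac{N_j+\lambda}{n+\lambda d}\Big)_{1\leq j\leq d},
\]
where $\lambda=1$ gives the Laplace estimator. For a failure probability $\delta$, define the worst-case quantile of an estimator and the minimax quantile by
\[
\tau_\delta(\wh P)=\inf\Big\{\tau\geq0:\ \sup_P\P_P\big(\chi^2(P,\wh P)>\tau\big)\leq\delta\Big\},
\qquad
\tau^*=\tau^*(n,d,\delta)=\inf_{\wh P}\tau_\delta(\wh P).
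\]
With $L=\log(1/\delta)$, Louati \cite{Lou25} showed that $\tau^*$ is of order
\begin{equation}\label{eq:old}
\frac dn+\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2}
\end{equation}
when $n\geq d$ and $L\lesssim n$.

\paragraph{Main questions.}
The order \eqref{eq:old} does not say how the cost of dimension and the cost of confidence combine. It also cannot compare smoothing levels that differ by a constant factor. We therefore ask:
\begin{itemize}
\item What is the first-order behavior of the worst-case quantile of the Laplace estimator?
\item What is the first-order behavior of $\tau^*$, and which estimators attain it?
\end{itemize}

\subsection{Related Work}

\paragraph{Other divergences.}
For the Kullback--Leibler loss, Mourtada \cite{Mou25} proved that the minimax quantile is of order $(d+L\log d)/n$ and is attained by smoothing at a level that depends on $\delta$; see also \cite{HOE25}. For the expected Kullback--Leibler loss, Paninski \cite{Pan04} optimized over count-based rules and described the risk in terms of $n/d$, and Shang \cite{Sha26} gave instance-wise rates for additive smoothing. General methods for bounding minimax quantiles from below are developed in \cite{MVS24,Esp26}.

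\paragraph{The case of the $\chi^2$-divergence.}
For fixed $d$, the minimax expected loss is asymptotic to $(d-1)/n$ \cite{KOPS15}. A high-probability bound of order $d\log(d/\delta)/n$ was proved in \cite{ABCY23} for use in testing Bayesian networks.

\paragraph{State-of-the-art bounds.}
The closest work, and the strongest that we know of, is \cite{Lou25}. It shows that $\wh P^\lambda$ with $\lambda=\max(1,L/\sqrt d)$ has loss at most $91190$ times \eqref{eq:old} with probability $1-4\delta$, for $2<L<n/6$. It also shows that no estimator can guarantee less than $1/5000$ times \eqref{eq:old}, for $n\geq d\geq5000$ and $1<L<n$. For the Laplace estimator it obtains the order $(d+L^2)/n$, with constants $25900$ and $10^{-4}$. In both cases the two constants differ by a factor larger than $10^8$.

\paragraph{Our contribution.}
We reduce both gaps to $1+o(1)$.
\begin{itemize}
\item We prove an explicit deviation inequality for $\wh P^\lambda$, valid for all $n$, $d$, $\delta$ and $\lambda\geq1$ (Theorem~\ref{thm:smooth}), and a matching lower bound for confidence-independent estimators (Theorem~\ref{thm:indep}).
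\item We give finite-sample upper and lower bounds on $\tau^*$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). When $d\to\infty$ and $d+\sqrt d\,L=o(n)$, they yield
\begin{equation}\label{eq:simple}
n\,\tau^*\sim
\begin{cases}
d+L^2&\text{if }L\leq\sqrt d,\\
2\sqrt d\,L&\text{if }L\geq\sqrt d.
\end{cases}
\end{equation}
Thus no choice of constants in front of the three terms makes \eqref{eq:old} asymptotically exact.
\item We determine $\tau^*$ to first order whenever $\min(n,d)\to\infty$, with no restriction on $n/d$ or on $\delta\leq1/2$ (Theorem~\ref{thm:main}).
\end{itemize}
Several ingredients come from earlier work. The smoothing scale $L/\sqrt d$ is due to \cite{Lou25}. The two-point family in Lemma~\ref{lem:two} and the separate treatment of underestimated classes are from \cite{Mou25,Lou25}. Hiding an atom of mass about $L/n$ is a standard device in high-confidence lower bounds \cite{DLLO16}. Poisson sampling with independent priors is standard for large alphabets \cite{HJW15,WY16}. The sharp constants come from a joint tail bound for underestimated classes (Lemma~\ref{lem:excess}), which replaces the moment method of \cite{Mou25,Lou25}, and from a reduction that charges an estimator for dimension and confidence on the same sample (Lemma~\ref{lem:transfer}).

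\paragraph{Summary of bounds.}
Table~\ref{tab} lists the cases in which our results have a closed form.

\begin{table}[ht]
\centering
\caption{Quantiles of the $\chi^2$-loss up to a factor $1+o(1)$, as $\min(n,d)\to\infty$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Quantity & Regime & Equivalent\\
\midrule
$\tau_\delta(\wh P^1)$ & $d\ll n$ & $d/n+n(1-\delta^{1/n})^2$\\
$\tau^*$ & $d\ll n$ and $L\leq\sqrt d$ & $(d+L^2)/n$\\
$\tau^*$ & $\sqrt d\leq L\ll n$ & $2\sqrt d\,L/n+dL^2/n^2$\\
$\tau^*$ & $L\gtrsim n$ & $d(1-\delta^{1/n})^2$\\
$\tau^*$ & $n\ll d$ & $d/(en)+d(1-\delta^{1/n})^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

Throughout, $n\geq1$, $d\geq2$ and $0<\delta\leq1/2$. An estimator is a map from $[d]^n$ to the simplex $\Delta_d$. We write $\mathbf e_j$ for the point mass at class $j$, $\N=\{0,1,\dots\}$, and $F(\mu,y)=(\mu-y)^2/y$. We use the conventions $0/0=0$ and $0^0=1$. The letter $C$ denotes a universal constant that may change from line to line.

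The function $\ell_n(x)=n(1-e^{-x/n})$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $\ell_n(x)\geq(1-e^{-1})\min(x,n)$. The confidence level enters our results through
\[
\ell=\ell_n(L)=n(1-\delta^{1/n}),\qquad t=\ell/\sqrt d .
\]
We have $\ell\geq1/2$, and $\ell\sim L$ when $L=o(n)$. Set
\[
R_\lambda=\lambda d+\frac{\ell^2}{\lambda},\qquad
\lambda_*=\max(1,t),\qquad
R_*=R_{\lambda_*}=
\begin{cases}
d+\ell^2&\text{if }t\leq1,\\
2\sqrt d\,\ell&\text{if }t\geq1.
\end{cases}
\]
Finally, let
\[
T_n(r)=\Big(1+\frac r{2n}\Big)^2-1,\qquad
\varepsilon_d=d^{-1/4}\sqrt{\log d},
\]
and define $r^*\geq0$ by $\tau^*=T_n(r^*)$. Since $cT_n(r)\leq T_n(cr)\leq c^2T_n(r)$ for $c\geq1$, determining $r^*$ up to a factor $1+o(1)$ is equivalent to doing so for $\tau^*$.

\section{Main Results}

\subsection{Sharp guarantees for the Laplace estimator}

\subsubsection{Upper bound for additive smoothing}

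\begin{theorem}\label{thm:smooth}
Let $\lambda\geq1$, $x=\log(2/\delta)$, $u=\lceil\ell_n(x)\rceil$ and $b=\log(eu\min(n,d))$. For every $P\in\Delta_d$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
1+\chi^2(P,\wh P^\lambda)\leq
\Big(1+\frac{\lambda d}n\Big)
\Big(1+\frac{u^2/\lambda+23\sqrt{dx}+7(1+b/\lambda)x}{n}\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:smooth}
1+\tau_\delta(\wh P^\lambda)\leq
\Big(1+\frac{\lambda d}n\Big)
\Big(1+\frac{\ell^2/\lambda+C\varepsilon_dR_\lambda}{n}\Big).
\end{equation}
\end{theorem}

The term $\lambda d/n$ is the mass spent on smoothing. The term $\ell^2/(\lambda n)$ is the loss caused by missing a class of mass $\ell/n$, an event of probability exactly $\delta$. Since $u\leq L+2$, the deviation term $L^2/n$ of the Laplace estimator has leading constant one.

\subsubsection{Lower bound for confidence-independent estimators}

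As in \cite{Mou25,Lou25}, we consider estimators that are accurate at some constant confidence level. Let $\mathcal E_\kappa$ be the set of estimators such that $\P_P(\chi^2(P,\wh P)\leq\kappa d/n)>0$ for every $P\in\Delta_d$.

\begin{theorem}\label{thm:indep}
Fix $\kappa\geq1$ and let $\lambda=\min(\kappa,\lambda_*)$. Then $\wh P^\lambda\in\mathcal E_\kappa$. As $d\to\infty$ and $n/d\to\infty$, uniformly in $\delta$,
\[
\inf_{\wh P\in\mathcal E_\kappa}\tau_\delta(\wh P)\sim\tau_\delta(\wh P^\lambda)\sim\frac{\lambda d+\ell^2/\lambda}{n}.
\]
\end{theorem}

For $\kappa=1$, this shows that $\tau_\delta(\wh P^1)\sim(d+\ell^2)/n$. It also shows that no estimator with worst-case expected loss at most $d/n$ improves on the Laplace estimator to first order, at any confidence level.

\subsection{Sharp minimax guarantees for confidence-dependent estimators}

\subsubsection{Upper bound for confidence-dependent estimators}

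\begin{theorem}\label{thm:upper}
For all $n$, $d$ and $\delta$,
\[
\tau^*\leq\tau_\delta(\wh P^{\lambda_*})\leq(1+C\varepsilon_d)\,T_n(R_*).
\]
\end{theorem}

\subsubsection{Lower bound for confidence-dependent estimators}

\begin{theorem}\label{thm:lower}
For all $n$, $d$ and $\delta$, we have $\tau^*\geq T_n\big(2(\sqrt{d-1}-1)\ell\big)$. Moreover,
\[
\frac{\tau^*}{T_n(R_*)}\geq
\begin{cases}
1-C/\sqrt d&\text{if }t\geq1,\\[2pt]
1-C\big(d/n+(\log d)/\sqrt d\,\big)&\text{if }t<1.
\end{cases}
\]
\end{theorem}

As $d\to\infty$, the two theorems match if $t\geq1$ or $n/d\to\infty$, and they imply \eqref{eq:simple}. In the range of \eqref{eq:simple}, the Laplace estimator is asymptotically minimax for $t\leq1$ and loses a factor $(1+t^2)/(2t)$ for $t\geq1$.

\subsubsection{The minimax quantile for every ratio $n/d$}

Let $\cG$ be the set of functions $g:\N\to(0,\infty)$ such that $g(k)=k+1$ for all large $k$. Each $g$ defines an estimator $\wh P^g$, with $\wh p_j$ proportional to $g(N_j)$. Let $\cR_g(\mu)=\E F(\mu,g(M))$, where $M\sim\Poi(\mu)$. Let $\cM_\nu$ be the set of probability measures on $[0,\infty)$ with mean at most $\nu$. For $\nu,s\geq0$, define
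\[
J_s(G,g)=\int\cR_g\,dG+\frac{s^2}{\min_kg(k)},
\qquad
V(\nu,s)=\inf_{g\in\cG}\ \sup_{G\in\cM_\nu}J_s(G,g).
\]

\begin{theorem}\label{thm:main}
As $\min(n,d)\to\infty$, uniformly in $\delta\in(0,1/2]$,
\[
\tau^*(n,d,\delta)\sim
\bigg(1+\frac d{2n}\,V\Big(\frac nd,\frac{n(1-\delta^{1/n})}{\sqrt d}\Big)\bigg)^2-1 .
\]
\end{theorem}

The following properties of $V$ are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:V}
The function $V$ is positive and continuous on $(0,\infty)\times[0,\infty)$. For every $\nu>0$:
\begin{enumerate}
\item[(a)] $V(\nu,s)=2s$ if $s\geq1$, and $V(\nu,s)>2s$ if $s<1$;
\item[(b)] $1+s^2-3/\nu\leq V(\nu,s)\leq1+s^2$ if $s\leq1$;
\item[(c)] $|V(\nu,s)-2\sqrt{\nu/e+s^2}|\leq C\nu$ if $s\leq1$ and $\nu\leq1$;
\item[(d)] for each $s$, there is $G\in\cM_\nu$ such that $\inf_{g\in\cG}J_s(G,g)=V(\nu,s)$.
\end{enumerate}
\end{proposition}

By (a), the transition occurs at $\ell=\sqrt d$ for every ratio $n/d$. Above it, distributions with two atoms are asymptotically least favorable, and the typical error $d/n$ makes no separate first-order contribution. We do not have a closed form for $V(\nu,s)$ when $s<1$ and $\nu$ is fixed. We also make no claim about sharp constants for a bounded alphabet.

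\section{Proof techniques}

We first reduce Theorem~\ref{thm:main} to two cases. It suffices to argue along sequences of triples $(n,d,\delta)$ with $\min(n,d)\to\infty$, and we may pass to subsequences. If $t\geq1$ along the sequence, or if $t<1$ and $n/d\to\infty$, then $dV(n/d,t)\sim R_*$ by Proposition~\ref{prop:V}. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give the claim. In the two remaining cases, $t<1$.
\begin{itemize}
\item \emph{Proportional case:} $n/d\to\nu\in(0,\infty)$ and $t\to s\in[0,1]$. Since $V$ is continuous and positive, we must show that $r^*/d\to V(\nu,s)$.
\item \emph{Sparse case:} $n/d\to0$. Put $A=n/e+\ell^2$. By Proposition~\ref{prop:V}(c), $dV(n/d,t)\sim2\sqrt{dA}$. Since $dA/n^2\to\infty$, we must show that $1+\tau^*\sim dA/n^2$.
\end{itemize}
Two elementary computations, Facts~\ref{fact:mean} and~\ref{fact:gamma}, are deferred to Appendix~\ref{app}.

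\subsection{Lower bounds}

\begin{lemma}\label{lem:two}
Let $Q=(q_1,\dots,q_d)$ be the output of $\wh P$ on the sample $(1,\dots,1)$, and let $\rho=\ell/n$. Then
\[
1+\tau_\delta(\wh P)\geq\frac{(1-\rho)^2}{q_1}+\frac{(d-1)\rho^2}{1-q_1}
\geq\big(1-\rho+\sqrt{d-1}\,\rho\big)^2 .
\]
\end{lemma}

\begin{proof}
Choose $j\geq2$ with $q_j\leq(1-q_1)/(d-1)$. For $\rho'<\rho$, the sample $(1,\dots,1)$ has probability greater than $\delta$ under $(1-\rho')\mathbf e_1+\rho'\mathbf e_j$. Hence $1+\tau_\delta(\wh P)\geq(1-\rho')^2/q_1+\rho'^2/q_j$. Let $\rho'\uparrow\rho$. The second inequality is Cauchy--Schwarz.
\end{proof}

For $t<1$, we hide an atom in a general distribution. Given $P$, $\rho\in[0,1)$ and $j\in[d]$, the mixture $P_j=(1-\rho)P+\rho\mathbf e_j$ satisfies, for every $Q$,
\begin{equation}\label{eq:mix}
P_j^{\otimes n}\geq(1-\rho)^nP^{\otimes n},
\qquad
1+\chi^2(P_j,Q)\geq(1-\rho)^2\sum_i\frac{p_i^2}{q_i}+\frac{\rho^2}{q_j}.
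\end{equation}

\begin{lemma}\label{lem:transfer}
Let $w=\ell_n\big((L-\log(2d))_+\big)$, so that $\ell-\log(2d)\leq w\leq\ell$, and let $r>r^*$. There is a randomized rule mapping counts $(M_1,\dots,M_d)$ to positive numbers $(g_1,\dots,g_d)$ with the following property. If the $M_j\sim\Poi(\mu_j)$ are independent and $S=\sum_j\mu_j\geq n+9\sqrt n$, then with probability at least $1/4$,
\begin{equation}\label{eq:transfer}
\sum_{j=1}^dF(\mu_j,g_j)+\frac{w^2}{\min_jg_j}
\leq\frac{(S/n)(r+2w)+8+4r/n}{1-w/n}.
\end{equation}
\end{lemma}

\begin{proof}
Take an estimator $Q=(q_j)$ with $\tau_\delta(Q)<T_n(r)$. Mixing it with the uniform distribution with weight $\epsilon$ multiplies $1+\chi^2$ by at most $1/(1-\epsilon)$. So we may assume that all $q_j$ are positive. Put $\rho=w/n$ and $\gamma=(1+r/(2n))/(1-\rho)$. We claim that for every $P$, with probability at least $1/2$,
\begin{equation}\label{eq:pen}
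\sum_i\frac{p_i^2}{q_i}+\frac{\rho^2}{\min_jq_j}\leq\gamma^2 .
\end{equation}
If $w=0$, this holds because $\delta\leq1/2$. Otherwise $(1-\rho)^n=2d\delta$, and \eqref{eq:mix} gives $\P_P(\chi^2(P_j,Q)>T_n(r))\leq1/(2d)$ for each $j$. A union bound and the second part of \eqref{eq:mix} prove the claim.

Now let $M=\sum_jM_j$ and $p_j=\mu_j/S$. If $M\geq n$, arrange the $M$ symbols in uniformly random order and apply $Q$ to the first $n$. Given $M$, these form an i.i.d.\ sample from $P$. If $M<n$, let $Q$ be uniform. Output $g_j=\gamma(M+1)q_j$.

By Chebyshev's inequality, $\P(M<n)\leq S/(S-n)^2\leq1/8$. By Fact~\ref{fact:mean} and Markov's inequality, $\P(F(S,M+1)>8)\leq1/8$. Hence \eqref{eq:pen} and $F(S,M+1)\leq8$ hold together with probability at least $1/4$. Since $w\leq S\rho$, the left side of \eqref{eq:transfer} is then at most
\[
\frac{\gamma S^2}{M+1}+\gamma(M+1)-2S
=2S(\gamma-1)+\gamma F(S,M+1)\leq2S(\gamma-1)+8\gamma .
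\]
The last expression equals the right side of \eqref{eq:transfer}.
\end{proof}

We apply this lemma with random intensities. For a prior $G$, let $\mu\sim G$ and let $M\sim\Poi(\mu)$ given $\mu$. Write $\pi_k=\P(M=k)$. If $\pi_k>0$, the law of $\mu$ given $M=k$ is proportional to $\mu^ke^{-\mu}G(d\mu)$, so all its moments are finite. Let $\beta_k$ be its kurtosis, with $\beta_k=1$ if it is degenerate, and let
\[
\phi_k(y)=\E[F(\mu,y)\mid M=k].
\]
The next lemma compares the loss of an arbitrary rule with its posterior mean.

\begin{lemma}\label{lem:post}
Let $(\mu_j)_{j\in I}$ be i.i.d.\ with law $G$, and let the other intensities be deterministic. Given the intensities, let $M_j\sim\Poi(\mu_j)$ be independent. For any randomized rule with positive outputs $(g_j)$, there are variables $\xi_j\geq0$ such that $F(\mu_j,g_j)=\phi_{M_j}(g_j)\,\xi_j$ almost surely for $j\in I$, and such that for every $c:\N\to[0,1]$,
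\[
\E\sum_{j\in I}c(M_j)\xi_j=|I|\sum_k\pi_kc(k),
\qquad
\operatorname{Var}\sum_{j\in I}c(M_j)\xi_j\leq8|I|\sup_{k:\,\pi_kc(k)>0}\beta_k .
\]
\end{lemma}

\begin{proof}
Define $\xi_j$ as the ratio, with $\xi_j=1$ when the denominator vanishes. Condition on all counts and on the randomization. The $\mu_j$ are then independent, so the $\xi_j$ are independent with mean one. A variable $\mu$ with mean $m$, variance $v$ and kurtosis $\beta\geq1$ satisfies
\[
\E(\mu-y)^4\leq8\big(\beta v^2+(m-y)^4\big)\leq8\beta\big(\E(\mu-y)^2\big)^2
\]
for every $y$. So the conditional second moment of $\xi_j$ is at most $8\beta_{M_j}$. Since the $M_j$, $j\in I$, are i.i.d., the variables $c(M_j)\xi_j$ are uncorrelated, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first claim is Lemma~\ref{lem:two}, and it implies the bound for $t\geq1$. Let $t<1$. By enlarging $C$, we may assume that $n\geq d$ and that $d$ is large.

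Let $w$ be as in Lemma~\ref{lem:transfer}, and put $z=\lfloor w^2\rfloor\leq d-1$, $\nu=n/d$ and $\eta=9/\sqrt d$. Give intensity zero to $z$ classes. Give to a set $I$ of $d-1-z$ other classes i.i.d.\ Gamma intensities with shape $2$ and mean $\nu$. Give intensity $n(1+2\eta)-|I|\nu\geq0$ to the last class. Then $\E S=n(1+2\eta)$ and $\operatorname{Var}S\leq n^2/(2d)$. So, except with probability $1/162$,
\[
n+9\sqrt n\leq n(1+\eta)\leq S\leq n(1+3\eta).
\]

Apply the rule of Lemma~\ref{lem:transfer} and put $a=\min_jg_j$. The classes of intensity zero and the penalty together contribute at least $za+w^2/a\geq2w\sqrt z\geq2z$ to the left side of \eqref{eq:transfer}. By Lemma~\ref{lem:post}, Fact~\ref{fact:gamma} and Chebyshev's inequality, the classes in $I$ contribute at least $|I|(1-3/\nu)-20\sqrt d$, except with probability $48/400$.

Since $1/162+48/400<1/4$, there is an outcome on which these bounds and \eqref{eq:transfer} all hold. Using $|I|+2z\geq d+w^2-2$ and $w\leq\sqrt d$, we obtain
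\[
d+w^2-\frac{3d^2}n-C\sqrt d\leq\Big(1+\frac C{\sqrt d}\Big)r .
\]
Finally, $w^2\geq\ell^2-2\sqrt d\log(2d)$. Let $r\downarrow r^*$ and apply $T_n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:indep}]
If $t\leq\kappa$, then $\lambda=\lambda_*$, and the claim follows from Theorem~\ref{thm:lower} and $T_n(r)\geq r/n$.

Let $t>\kappa$ and $\wh P\in\mathcal E_\kappa$, with $Q$ as in Lemma~\ref{lem:two}. Taking $P=\mathbf e_1$ in the definition of $\mathcal E_\kappa$ shows that $1/q_1=1+yd/n$ for some $y\in[0,\kappa]$. If $y=0$, Lemma~\ref{lem:two} gives $\tau_\delta(\wh P)=\infty$. Otherwise it gives
\[
n\tau_\delta(\wh P)\geq yd+\Big(1-\frac1d\Big)\frac{\ell^2}y-2\ell\Big(1+\frac{\kappa d}n\Big)
\geq(1-o(1))R_y,
\]
because $2\ell\leq R_y/\sqrt d$. The function $y\mapsto R_y$ decreases on $(0,t]$, so $R_y\geq R_\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
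\emph{Proportional case.} Let $G$ be the prior of Proposition~\ref{prop:V}(d), and fix $\eta>0$ and $K\in\N$. Draw $\mu_2,\dots,\mu_d$ independently from $G$. Set $\mu_1=n(1+2\eta)-(d-1)\E\mu$, which is positive for large $d$. By the law of large numbers, $S/n\to1+2\eta$ in probability.

Apply the rule of Lemma~\ref{lem:transfer} with $r=r^*+1$. Put $a=\min_jg_j$ and $\psi_k(a)=\min_{y\geq a}\phi_k(y)$. In what follows, sums over $k\leq K$ are restricted to $\pi_k>0$. For each such $k$, Lemma~\ref{lem:post} shows that $d^{-1}\sum_{j\geq2}\ind(M_j=k)\xi_j\to\pi_k$ in probability. Also $w^2/d\to s^2$. So, with probability tending to one, the left side of \eqref{eq:transfer} is at least
\[
(1-\eta)\,d\,B(a),\qquad\text{where}\quad
B(a)=\sum_{k\leq K}\pi_k\psi_k(a)+\frac{s^2}a .
\]

We bound $B(a)$ uniformly in $a>0$. Define $\tilde g\in\cG$ by $\tilde g(k)=k+1$ for $k>K$. For $k\leq K$, let $\tilde g(k)$ minimize $\phi_k$ on $[a,\infty)$, with $\tilde g(k)=a$ if $\pi_k=0$. Then $1/\min\tilde g\leq1/a+1/(K+2)$, and therefore
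\[
V(\nu,s)\leq J_s(G,\tilde g)\leq B(a)+\epsilon_K,
\qquad
\epsilon_K=\E\big[F(\mu,M+1)\ind(M>K)\big]+\frac1{K+2}.
\]
Fact~\ref{fact:mean} gives $\E F(\mu,M+1)\leq1$, so $\epsilon_K\to0$. Inequality \eqref{eq:transfer} holds with probability at least $1/4-o(1)$. Hence, for large $d$,
\[
(1-\eta)\,d\,\big(V(\nu,s)-\epsilon_K\big)\leq(1+3\eta)r^*+o(d).
\]
Divide by $d$, take the lower limit, and then let $K\to\infty$ and $\eta\to0$.

\emph{Sparse case.} Fix $\eta\in(0,1)$, and let $Q=(q_j)$ be any estimator. Let $P$ be uniform on a uniformly random subset of $[d]$ of size $n$. Let $W$ be the number of classes in this subset that are not observed. It has mean $n(1-1/n)^n$ and changes by at most one when one observation changes, so $W/n\to1/e$ in probability.

Given the sample, these $W$ classes form a uniformly random subset of the unobserved classes, of which there are at least $d-n$. The numbers $(2-dq_j)_+$ lie in $[0,2]$, and their average over the unobserved classes is at least $2-d/(d-n)=1-o(1)$. Their sum over the random subset thus has conditional mean at least $(1-o(1))W$ and conditional variance at most $n$. Since $1/q_j\geq d(2-dq_j)_+$, the event
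\[
\Omega=\Big\{\sum_j\frac{p_j^2}{q_j}\geq(1-\eta)\frac d{en}\Big\}
\]
has probability tending to one, uniformly over estimators. We may therefore fix $P$ with $\P_P(\Omega)\geq3/4$.

Let $\rho=\ell_n\big((L-\log(2n))_+\big)/n$. We claim that
\begin{equation}\label{eq:sparse}
1+\tau_\delta(Q)\geq(1-\eta)(1-\rho)^2\frac d{en}+\Big(1-\frac1n\Big)\rho^2d .
\end{equation}
If $\rho=0$, this follows from $3/4>\delta$. Otherwise $(1-\rho)^n=2n\delta$. Every probability vector has at least $d/n$ coordinates with $q_j\leq n/((n-1)d)$. So for some fixed $j$, this inequality and $\Omega$ hold together with $\P_P$-probability at least $3/(4n)$. By \eqref{eq:mix}, the same event has probability at least $3\delta/2$ under $P_j$, and \eqref{eq:sparse} follows.

Finally, $\ell-\log(2n)\leq n\rho\leq\ell$ and $\ell\leq\sqrt A$, so
\[
(1-\rho)^2\frac ne+n^2\rho^2\geq A-\ell-2\ell\log(2n)=(1-o(1))A .
\]
Letting $\eta\to0$ gives $1+\tau^*\geq(1-o(1))\,dA/n^2$.
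\end{proof}

\subsection{Upper bounds}

Fix $P$ and write $\mu_j=np_j$. For any positive function $g$,
\begin{equation}\label{eq:product}
1+\chi^2(P,\wh P^g)=\frac1{n^2}\Big(\sum_jg(N_j)\Big)\Big(\sum_j\frac{\mu_j^2}{g(N_j)}\Big)
\leq1+T_n\Big(\sum_jF(\mu_j,g(N_j))\Big).
\end{equation}
The inequality is the arithmetic-geometric mean inequality, since the two sums add up to $2n+\sum_jF(\mu_j,g(N_j))$. We use three standard tools.
\begin{enumerate}
\item[(i)] \emph{Negative association} \cite{JP83}. If the functions $f_j\geq0$ are all nondecreasing or all nonincreasing, then $\E\prod_jf_j(N_j)\leq\prod_j\E f_j(N_j)$.
\item[(ii)] \emph{Sub-gamma tails} \cite[Section~2.4]{BLM13}. If $\log\E e^{\theta W}\leq v\theta^2/(2(1-c\theta))$ for $0<\theta<1/c$, then $\P(W>\sqrt{2vx}+cx)\leq e^{-x}$.
\item[(iii)] \emph{Bounded differences} \cite[Theorem~6.2]{BLM13}. If changing one observation changes $W$ by at most $c$, then $\P(W>\E W+c\sqrt{nx/2})\leq e^{-x}$.
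\end{enumerate}
We measure deviations of the counts by the Poisson rate function
\[
h(k,\mu)=k\log(k/\mu)-k+\mu,\qquad h^-(k,\mu)=h(k,\mu)\ind(k\leq\mu).
\]
Note that $h^-(k,\mu)\leq(\mu-k)_+$. Put $H_j=h(N_j,\mu_j)$ and $H_j^-=h^-(N_j,\mu_j)$, both equal to zero if $\mu_j=0$. Chernoff's bound on each tail gives $\P(H_j\geq y)\leq2e^{-y}$. Integrating, we get
\begin{equation}\label{eq:Hmom}
\E(1+H_j)^k\leq2e\,k!\qquad(k\geq1).
\end{equation}

\begin{lemma}\label{lem:point}
Let $k\geq0$ and $\mu,\lambda>0$, and write $h=h(k,\mu)$ and $h^-=h^-(k,\mu)$. Then
\[
|\mu-k|\leq h^-+\sqrt{2kh},
\qquad
\frac{\mu^2}{k+\lambda}-2\mu+k\leq2h+\frac{(h^-)^2}{\lambda}.
\]
\end{lemma}

\begin{proof}
If $k\geq\mu$, then $h=\int_\mu^k(k-y)y^{-1}dy\geq(k-\mu)^2/(2k)$. This gives both claims, since the left side of the second is at most $(k-\mu)^2/k$.

If $0<k<\mu$, write $\mu=ke^y$. Then $h=k(e^y-1-y)\geq ky^2/2$, so $\mu-k-h=ky\leq\sqrt{2kh}$. If $k=0$, then $h=\mu$. This proves the first claim. For $k<\mu$, the identity $\mu^2=(\mu-k)^2+k(2\mu-k)$ and Cauchy--Schwarz now give
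\[
\frac{\mu^2}{k+\lambda}-2\mu+k\leq\frac{(\mu-k)^2}{k+\lambda}
\leq\frac{(h+\sqrt{2kh})^2}{\lambda+k}\leq\frac{h^2}\lambda+2h.\qedhere
\]
\end{proof}

The next lemma says that, above a logarithmic threshold, all underestimated classes together behave no worse than a single missed class.

\begin{lemma}\label{lem:excess}
For $x_1,\dots,x_d\geq0$ with sum $X$,
\begin{equation}\label{eq:joint}
\P\big(H_j^-\geq x_j\text{ for all }j\big)\leq(1-X/n)_+^n .
\end{equation}
Consequently, let $x>0$, $u=\lceil\ell_n(x)\rceil$ and $b=\log(eu\min(n,d))$. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:excess}
\sum_j(H_j^--b)_+\leq u .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:joint}, we may assume that $x_j\leq\mu_j$ for all $j$, as the event is otherwise empty. If $x_j>0$, let $k_j\in[0,\mu_j)$ be the real solution of $h(k_j,\mu_j)=x_j$, and set $\zeta_j=k_j/\mu_j$. Then $H_j^-\geq x_j$ is equivalent to $N_j\leq k_j$. If $x_j=0$, set $\zeta_j=1$.

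Put $D=\sum_j\mu_j(1-\zeta_j)$, so that $X\leq D\leq n$. On the event in \eqref{eq:joint},
\[
\prod_j\zeta_j^{N_j}\geq\prod_{j:\,x_j>0}\zeta_j^{k_j}=e^{X-D}.
\]
The left side has expectation $(1-D/n)^n$. By Markov's inequality, the event has probability at most $e^{D-X}(1-D/n)^n$. This is at most $(1-X/n)^n$, because $D\mapsto e^D(1-D/n)^n$ is nonincreasing on $[0,n]$.

For \eqref{eq:excess}, note that $b\geq1$. Only classes with $\mu_j\geq1$ can contribute, and there are at most $m=\min(n,d)$ of them. Suppose that \eqref{eq:excess} fails. Then there are a nonempty set $B$ of such classes and integers $1\leq y_j\leq\lceil H_j^--b\rceil$, $j\in B$, with sum $u$. In particular $H_j^-\geq y_j+b-1$ for $j\in B$.

For a fixed choice of $B$ and $(y_j)$ with $|B|=i$, \eqref{eq:joint} bounds the probability of this last event by
\[
\Big(1-\frac{u+i(b-1)}n\Big)_+^n\leq\Big(1-\frac un\Big)^ne^{-i(b-1)}\leq e^{-x}(mu)^{-i}.
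\]
There are at most $m^i\binom{u-1}{i-1}$ such choices. So \eqref{eq:excess} fails with probability at most
\[
e^{-x}\sum_{i=1}^u\binom{u-1}{i-1}u^{-i}
=e^{-x}\,\frac{(1+1/u)^{u-1}}u\leq e^{-x}.\qedhere
\]
\end{proof}

The remaining part of the loss has exponential tails.

\begin{lemma}\label{lem:bulk}
Let $\lambda\geq1$ and $b,x>0$. With probability at least $1-e^{-x}$,
\[
\sum_j\frac{\mu_j^2}{N_j+\lambda}\leq n+\frac1\lambda\sum_j(H_j^--b)_+^2+23\sqrt{dx}+7\Big(1+\frac b\lambda\Big)x .
\]
\end{lemma}

\begin{proof}
Put $\sigma=2+2b/\lambda$ and
\[
Y_j=\frac{\mu_j^2}{N_j+\lambda}-2\mu_j+N_j,
\qquad
Z_j=\min\big\{F(\mu_j,N_j+1),\ \sigma(1+H_j)\big\}.
\]
Since $\lambda\geq1$, we have $Y_j+1\leq F(\mu_j,N_j+1)$. Lemma~\ref{lem:point} and the inequality $y^2\leq(y-b)_+^2+2by$ for $y\geq0$ then give
\[
Y_j+1\leq Z_j+(H_j^--b)_+^2/\lambda .
\]
As $\sum_jY_j=\sum_j\mu_j^2/(N_j+\lambda)-n$, it remains to bound $\sum_j(Z_j-1)$.

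Fact~\ref{fact:mean} gives $\E Z_j\leq1$. Lemma~\ref{lem:point} with $\lambda=1$ gives $Z_j\leq(1+H_j)^2$. So for $k\geq2$, by \eqref{eq:Hmom},
\begin{equation}\label{eq:Zmom}
\frac{\E Z_j^k}{k!}\leq\frac{\sigma^{k-2}\,\E(1+H_j)^{k+2}}{k!}
\leq2e(k+1)(k+2)\sigma^{k-2}\leq24e\Big(\frac{5\sigma}3\Big)^{k-2}.
\end{equation}

Write $Z_j=Z_j'+Z_j''$, where $Z_j'=Z_j\ind(N_j\leq\mu_j-1)$. Both $F(\mu_j,k+1)$ and $h(k,\mu_j)$ decrease in $k$ for $k\leq\mu_j-1$ and increase for $k\geq\mu_j$. If an integer $k$ lies in $(\mu_j-1,\mu_j)$, then $F(\mu_j,k+1)\leq\min\{1,F(\mu_j,k+2)\}$, so the value of $Z_j$ at $k$ is at most its value at $k+1$. Hence $Z_j'$ is nonincreasing in $N_j$, and $Z_j''$ is nondecreasing.

By Cauchy--Schwarz, negative association, $\log y\leq y-1$ and $Z_j'Z_j''=0$, we have for $\theta>0$
\[
\log\E e^{\theta\sum_jZ_j}
\leq\frac12\sum_j\Big(\log\E e^{2\theta Z_j'}+\log\E e^{2\theta Z_j''}\Big)
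\leq\frac12\sum_j\E\big(e^{2\theta Z_j}-1\big).
\]
By \eqref{eq:Zmom}, the right side is at most $\theta d+48e\,d\,\theta^2/(1-c\theta)$ for $\theta<1/c$, where $c=10\sigma/3$. Apply (ii) with $v=96e\,d$, and note that $\sqrt{192e}<23$ and $c\leq7(1+b/\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The conclusions of Lemmas~\ref{lem:excess} and~\ref{lem:bulk} hold together with probability at least $1-\delta$, and \eqref{eq:excess} implies $\sum_j(H_j^--b)_+^2\leq u^2$. The identity in \eqref{eq:product} with $g(k)=k+\lambda$ gives \eqref{eq:explicit}.

We turn to \eqref{eq:smooth}. If $L\geq n\log d$, then $\ell\geq n(1-1/d)$. The deterministic bound $\sum_j\mu_j^2/(N_j+\lambda)\leq n^2/\lambda\leq(1+6/d)\ell^2/\lambda$ then suffices.

Otherwise $x\leq2L\leq C\ell\log d$. Also $u\leq\ell+2\leq5\ell$. Since $R_\lambda\geq d$ and $R_\lambda\geq2\sqrt d\,\ell$,
\[
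\frac{u^2-\ell^2}\lambda+x\leq C\,\frac{\log d}{\sqrt d}\,R_\lambda,
\qquad
\sqrt{dx}\leq C\sqrt{d\ell\log d}\leq C\varepsilon_dR_\lambda .
\]
Finally,
\[
\frac{bx}\lambda\leq C\log d\;\frac{\ell\log(5ed\ell)}{\lambda}\leq C\,\frac{\log^2d}{\sqrt d}\,R_\lambda ,
\]
where we use $\ell\leq R_\lambda/\sqrt d$ if $\ell\leq d$, and $\ell/\lambda\leq R_\lambda/\ell$ if $\ell>d$. Each of these terms is at most $C\varepsilon_dR_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and end of the proof of Theorem~\ref{thm:indep}]
By the arithmetic-geometric mean inequality, \eqref{eq:smooth} implies $\tau_\delta(\wh P^\lambda)\leq T_n((1+C\varepsilon_d)R_\lambda)$. Taking $\lambda=\lambda_*$ proves Theorem~\ref{thm:upper}.

Now let $1\leq\lambda\leq\kappa$. By \eqref{eq:product} and Fact~\ref{fact:mean}, $\E\chi^2(P,\wh P^\lambda)\leq\lambda d/n$, so $\wh P^\lambda\in\mathcal E_\kappa$. If $d\to\infty$ and $d/n\to0$, then \eqref{eq:smooth} gives $\tau_\delta(\wh P^\lambda)\leq(1+o(1))R_\lambda/n$.
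\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $x=\log(3/\delta)$, and let $u$ and $b$ be as in Lemma~\ref{lem:excess}. Then $u\leq\ell+3$, $b\to\infty$ and $b\leq\log(en^2)$. On the event \eqref{eq:excess},
\begin{equation}\label{eq:big}
\sum_{j:\,H_j^->b^2}(H_j^-)^2\leq\frac{u^2}{(1-1/b)^2}=(1+o(1))u^2 .
\end{equation}
All error terms below are uniform in $P$.

\emph{Proportional case.} Here $\ell\leq\sqrt d=o(n)$, so $x=O(\sqrt d)$ and $u^2/d\to s^2$. Fix $\eta>0$ and choose $g\in\cG$ with
\[
\sup_{G\in\cM_{\nu+\eta}}J_s(G,g)\leq V(\nu+\eta,s)+\eta .
\]
Put $a=\min_kg(k)$, and let $C_g$ denote constants depending only on $g$. Both $|g(k)-k|$ and $(k+1)/g(k)$ are bounded. So Lemma~\ref{lem:point} gives, for $k\leq\mu$,
\begin{equation}\label{eq:gbound}
\sqrt{F(\mu,g(k))}\leq\frac{h^-(k,\mu)}{\sqrt a}+C_g\Big(1+\sqrt{h^-(k,\mu)}\Big).
\end{equation}
By \eqref{eq:big}, the classes with $H_j^->b^2$ therefore contribute at most $ds^2/a+o(d)$ to $\sum_jF(\mu_j,g(N_j))$.

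The other classes contribute $\sum_jf_j(N_j)$, where $f_j(k)=F(\mu_j,g(k))\ind(h^-(k,\mu_j)\leq b^2)$. We claim that $|f_j(k+1)-f_j(k)|\leq C_gb^4$ for all $k$. If $k\leq\mu_j-1$, both values lie in $[0,C_gb^4]$ by \eqref{eq:gbound}. If $k>\mu_j-1$, both indicators equal one, and
\[
|f_j(k+1)-f_j(k)|=|g(k+1)-g(k)|\,\Big|1-\frac{\mu_j^2}{g(k)g(k+1)}\Big|\leq C_g .
\]
By (iii) and Fact~\ref{fact:mean}, with probability at least $1-e^{-x}$,
\[
\sum_jf_j(N_j)\leq\sum_j\E F(\mu_j,g(N_j))+C_gb^4\sqrt{nx}\leq\sum_j\cR_g(\mu_j)+o(d).
\]
The empirical distribution of $\mu_1,\dots,\mu_d$ has mean $n/d$, so it belongs to $\cM_{\nu+\eta}$ for large $d$. Adding the two contributions and using \eqref{eq:product}, we get $r^*\leq d\,(V(\nu+\eta,s)+\eta+o(1))$. Let $\eta\to0$.

\emph{Sparse case.} If $L\geq n\log n$, then $A\sim n^2$, and the constant uniform estimator gives $1+\tau^*\leq d\sim dA/n^2$. So assume that $L<n\log n$. Then $x\leq C\ell\log n\leq C\sqrt A\log n$.

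Put $a=\min(1,\sqrt{A/d})$. Since $A\leq n/e+d$, we have $a\sim\sqrt{A/d}$. Take $g(0)=a$ and $g(k)=k+1$ for $k\geq1$. Since $n=o(\sqrt{dA})$,
\begin{equation}\label{eq:first}
\sum_jg(N_j)\leq ad+2n=(1+o(1))\sqrt{dA}.
\end{equation}
The other factor in \eqref{eq:product} is
\[
\sum_j\frac{\mu_j^2}{g(N_j)}=\sum_j\frac{\mu_j^2}{N_j+1}+\Big(\frac1a-1\Big)U,
\qquad U=\sum_j\mu_j^2\ind(N_j=0).
\]
On the events of Lemmas~\ref{lem:excess} and~\ref{lem:bulk} with $\lambda=1$, and using $A\geq n/e$,
\[
\sum_j\frac{\mu_j^2}{N_j+1}\leq n+u^2+23\sqrt{dx}+7(1+b)x\leq A+o(\sqrt{dA}).
\]
If $N_j=0$, then $H_j^-=\mu_j$. So by \eqref{eq:big}, the classes with $\mu_j>b^2$ contribute at most $\ell^2+o(A)$ to $U$. The contribution of the other classes has mean at most $\sum_j\mu_j^2e^{-\mu_j}\leq n/e$. By (iii), with probability at least $1-e^{-x}$, it exceeds its mean by at most $Cb^4\sqrt{nx}=o(A)$.

The three events hold together with probability at least $1-\delta$. On their intersection, $U\leq(1+o(1))A$ and
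\[
\sum_j\frac{\mu_j^2}{g(N_j)}\leq(1+o(1))\frac Aa+o(\sqrt{dA})=(1+o(1))\sqrt{dA}.
\]
Together with \eqref{eq:product} and \eqref{eq:first}, this gives $1+\tau^*\leq(1+o(1))\,dA/n^2$.
\end{proof}

\appendix
\section{Additional results and proofs}\label{app}

\begin{fact}\label{fact:mean}
Let $N$ be binomial with parameters $(n,\mu/n)$, and let $M\sim\Poi(\mu)$. Then $\E[\mu/(N+1)]\leq1$, $\E[\mu/(M+1)]\leq1$, and
\[
\E F(\mu,N+1)\leq1-\mu(1-\mu/n)^{n+1},
\qquad
\E F(\mu,M+1)=1-\mu e^{-\mu}.
\]
For fixed $g\in\cG$, the function $\cR_g$ is bounded and continuous. Moreover, $\E F(\mu,g(N))\leq\cR_g(\mu)+o(1)$ as $n\to\infty$, uniformly in $\mu\in[0,n]$.
\end{fact}

\begin{proof}
Shifting the summation index gives the classical identities
\[
\E\frac\mu{N+1}=\frac n{n+1}\big(1-(1-\mu/n)^{n+1}\big),
\qquad
\E\frac\mu{M+1}=1-e^{-\mu}.
\]
The first claims follow from $F(\mu,y)=\mu^2/y-2\mu+y$.

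The difference $F(\mu,g(k))-F(\mu,k+1)$ is a quadratic polynomial in $\mu$, and it is zero for all but finitely many $k$. This shows that $\cR_g$ is bounded and continuous. For fixed $k$, $\P(N=k)-\P(M=k)\to0$ locally uniformly in $\mu$, and both probabilities are at most $e^{-h(k,\mu)}$. So $(1+\mu^2)|\P(N=k)-\P(M=k)|\to0$ uniformly on $[0,n]$. Similarly, $\mu|(1-\mu/n)^{n+1}-e^{-\mu}|$ tends to zero locally uniformly and is at most $\mu e^{-\mu}$, so it tends to zero uniformly. This proves the last claim.
\end{proof}

\begin{fact}\label{fact:gamma}
Let $G$ be the Gamma law with shape $2$ and mean $\nu$. Then $\beta_k\leq6$ for all $k$. There is $c:\N\to[0,1]$ such that $\phi_k(y)\geq c(k)$ for all $k$ and $y>0$, and $\E c(M)\geq1-3/\nu$.
\end{fact}

\begin{proof}
The posterior given $M=k$ is Gamma with shape $\alpha=k+2$ and scale $\theta=\nu/(\nu+2)$. Its kurtosis is $3+6/\alpha\leq6$. Using $\sqrt{1+z}\geq1+z/2-z^2/8$,
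\[
\phi_k(y)=\frac{\theta^2\alpha(\alpha+1)}y+y-2\theta\alpha
\geq2\theta\big(\sqrt{\alpha(\alpha+1)}-\alpha\big)
\geq\theta\Big(1-\frac1{4\alpha}\Big)=:c(k).
\]
By Fact~\ref{fact:mean}, $\E[1/(M+2)]\leq\E[1/\mu]=2/\nu$. Hence $\E c(M)\geq1-2/\nu-1/(2\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
The point mass at zero gives $J_s\geq g(0)+s^2/g(0)$, so $V(\nu,s)\geq2s$ for all $\nu,s\geq0$. For $a\geq1$, the rule $g(k)=\max(k+1,a)$ satisfies $F(\mu,g(k))\leq F(\mu,k+1)+a-1$. Thus $\cR_g\leq a$ and $V(\nu,s)\leq a+s^2/a$. Taking $a=\max(1,s)$ proves the equality in (a) and the upper bound in (b).

For the lower bound in (b), let $G$ put mass $s^2$ at zero and mass $1-s^2$ on the law of Fact~\ref{fact:gamma}. For every $g$,
\[
J_s(G,g)\geq s^2g(0)+\frac{s^2}{g(0)}+(1-s^2)\Big(1-\frac3\nu\Big)\geq1+s^2-\frac3\nu .
\]

For fixed $g$, mixing priors shows that $\sup_{G\in\cM_\nu}J_s(G,g)$ is concave and nondecreasing in $\nu\geq0$. So is $V(\nu,s)$, which is therefore continuous in $\nu>0$. If $s<1$, then (b) gives $V(\nu,s)>2s$ for large $\nu$. Concavity and $V(0,s)\geq2s$ extend this to every $\nu>0$. This completes (a) and proves positivity.

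As a function of $s^2$, $V$ is an infimum of nondecreasing affine functions. It is thus concave, nondecreasing and upper semicontinuous, and hence continuous on $[0,\infty)$. Separate continuity and monotonicity in both variables give joint continuity.

For (c), put $a=\sqrt{\nu/e+s^2}\leq2$. Take $g(0)=a$ and $g(k)=k+1$ for $k\geq1$. Then $\E g(M)\leq a+2\mu$ and
\[
\E\frac{\mu^2}{g(M)}\leq\frac{\mu^2e^{-\mu}}a+\mu\leq\frac\mu{ea}+\mu .
\]
Hence $\cR_g(\mu)\leq a+\mu/(ea)+\mu$, and $V(\nu,s)\leq2a+\nu$. Conversely, let $G$ put mass $\nu$ at one and mass $1-\nu$ at zero. For every $g$,
\[
J_s(G,g)\geq(1-\nu)g(0)+\frac\nu e\Big(\frac1{g(0)}-2\Big)+\frac{s^2}{g(0)}
\geq2a\sqrt{1-\nu}-\nu\geq2a-5\nu .
\]

For (d), we use Fan's minimax theorem \cite{Fan53} in the following form. Let $X$ be a compact convex Hausdorff set and $Y$ a convex set. If a real function on $X\times Y$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_Y=\inf_Y\max_X$. Here $\cM_\nu$ is convex, tight and weakly closed, so it is weakly compact. By Fact~\ref{fact:mean}, $J_s$ is affine and weakly continuous in $G$. It is convex in $g$ on the convex set $\cG$, because $F(\mu,\cdot)$ is convex and $1/\min_kg(k)=\max_k1/g(k)$. The theorem applies and gives (d).
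\end{proof}

\end{document}
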